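# Beyond Nested Working Sets: Solving a 2-Sparse Lasso Exactly Can Take Exponentially Many Outer Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

We count the subproblems solved by working set algorithms that may discard features whose coefficient is zero. Take the score and size rule of `skglm`, fix the initial size, keep the current support, and solve each subproblem exactly. The worst-case count for a Lasso with $p$ features is then $2^{\Theta(p)}$, even when the solution has two non-zero coefficients. If instead all features violating optimality are added and remembered for $m$ iterations, an $s$-sparse problem is solved in at most $s$ iterations when $s\le m$, whereas $s=m+1$ can force $2^{\Omega(p/m)}$ iterations. This exponent is optimal up to a factor $O(\log(m+1))$. The lower bounds use ill-conditioned designs with unit-norm columns, and all results extend to MCP regression with a convex objective.

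## 1 Introduction

Solvers for the Lasso (Tibshirani, 1996) and for the minimax concave penalty (MCP, Zhang, 2010) owe much of their speed to the sparsity of the solution. Working set algorithms exploit it directly: they optimize over a few features, compute a full gradient, and revise their selection. This scheme underlies `blitz` (Johnson and Guestrin, 2015), `celer` (Massias et al., 2018) and `skglm` (Bertrand et al., 2022).

The cost of such a solver depends on the size of the subproblems and on their number. To keep them small, `skglm` ranks features by how much they violate optimality and limits the working set to twice the largest support seen so far. Its convergence analysis assumes that the working sets are nested (Bertrand et al., 2022, Prop. 5). With exact solves, nesting leaves room for at most $p$ outer iterations.

These two choices conflict. Once the size stops growing, a feature can only enter if another one leaves. Dropping a zero coefficient looks harmless, since the objective keeps decreasing and the feature can return later. One may therefore hope to weaken the nesting hypothesis and keep a polynomial bound, at least for very sparse solutions.

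We show that **no such bound holds**, and we measure how much nesting is needed. Our results concern the Lasso and convex MCP regression, with exactly solved subproblems.

- We construct problems with a 2-sparse solution on which the `skglm` rule, keeping the support, solves exponentially many subproblems. Its working set reaches a constant fraction of all features (Proposition 4).
- For rules that add every violating feature and remember it for $m$ iterations, we prove:

  (a) Termination within $s$ iterations if a solution has $s\le m$ non-zero coefficients, and a general upper bound (Proposition 5).

  (b) A nearly matching lower bound, exponential in $p/m$, as soon as $s=m+1$ (Proposition 6).
- Both lower bounds persist under small perturbations of the data, and for any inner solver run to a small enough tolerance (Proposition 7).

## 2 Framework and main results

### 2.1 Problem setting

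Let $X\in\mathbb R^{n\times p}$ have unit-norm columns, and let $y\in\mathbb R^n$, $\lambda>0$ and $\gamma\in(1,\infty]$. We minimize

$$
\Phi(\beta)=\frac12\|y-X\beta\|^2+\sum_{j=1}^p g(\beta_j),
\qquad
g(x)=\begin{cases}\lambda|x|-\dfrac{x^2}{2\gamma}&\text{if }|x|\le\gamma\lambda,\\[1mm] \gamma\lambda^2/2&\text{otherwise.}\end{cases}
$$

The case $\gamma=\infty$ is the Lasso.

**Assumption 1 (Convexity).** $X^\top X\succeq \mathrm{Id}/\gamma$.

This always holds for the Lasso. It makes $\Phi$ convex and coercive. As in Bertrand et al. (2022), features are compared through

$$
\mathrm{score}_j(\beta)=\operatorname{dist}\big(X_{:j}^\top(y-X\beta),\,\partial g(\beta_j)\big),
$$

where $\partial g$ is the Fréchet subdifferential, so that $\partial g(0)=[-\lambda,\lambda]$. A *violator* is a feature with a positive score. Under Assumption 1, a vector supported in $\mathcal W\subseteq[p]$ minimizes $\Phi$ among such vectors if and only if it has no violator in $\mathcal W$.

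We call a problem *regular* if $n=p$, $X^\top X\succ\mathrm{Id}/\gamma$, and the minimizer $\hat\beta$ satisfies $|X_{:j}^\top(y-X\hat\beta)|<\lambda$ outside its support. Regular problems are thus strongly convex and non-degenerate.

### 2.2 Considered algorithms

A working set algorithm starts from $\mathcal W_0=\emptyset$ and $\beta^{(0)}=0$. For $t\ge1$, it chooses $\mathcal W_t$ and computes a minimizer $\beta^{(t)}$ of $\Phi$ among the vectors supported in $\mathcal W_t$. We write $\mathcal S_t$ for the support of $\beta^{(t)}$ and $\mathcal V_t$ for its set of violators. The number of outer iterations is

$$T=\min\{t:\mathcal V_t=\emptyset\}.$$

**Definition 2 (`skglm` rule).** Given an initial size $n_0\ge1$, set $n_{t+1}=\max(n_t,2|\mathcal S_t|)$. The set $\mathcal W_{t+1}$ consists of $\mathcal S_t$, completed to size $\min(n_{t+1},p)$ by the other features of largest score. Ties are broken arbitrarily.

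This is Algorithm 1 of Bertrand et al. (2022), with the convention that the current support is never discarded. Their text also describes keeping the whole previous working set; Remark 8 covers that variant.

One might blame slow convergence on the ranking, on the size limit, or on discarding features too early. The next family of rules uses no ranking and no size limit, and it delays removals.

**Definition 3 (Memory $m$).** A rule has memory $m\ge1$ if, for all $t$,

$$
\mathcal S_t\cup\bigcup_{t-m<t'\le t}\mathcal V_{t'}
\;\subseteq\;\mathcal W_{t+1}\;\subseteq\;
\bigcup_{t-m<t'\le t}(\mathcal S_{t'}\cup\mathcal V_{t'}),
$$

where sets with a negative index are empty.

For $m=1$, this means $\mathcal W_{t+1}=\mathcal S_t\cup\mathcal V_t$. Unlimited memory gives nested working sets.

### 2.3 Worst-case analysis of the outer loop

**Proposition 4 (Lower bound for the `skglm` rule).** Let $\gamma\in(1,\infty]$, $n_0\ge1$ and $p\ge24\max(2,n_0)$. There is a regular problem with $p$ features and a 2-sparse solution on which the rule of Definition 2 satisfies

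$$T\ge2^{\lfloor p/24\rfloor}\qquad\text{and}\qquad|\mathcal W_T|>p/9 .$$

The proof is in Appendix A.4. Under Assumption 1 this rule always has $T\le2^p$ (Appendix A.1), so its worst case is $2^{\Theta(p)}$ for fixed $n_0$. The second inequality shows that doubling can overshoot the final support size by a factor proportional to $p$.

We now turn to the effect of memory.

**Proposition 5 (Upper bounds).** Suppose that Assumption 1 holds and that $\Phi$ has a minimizer with $s$ non-zero coefficients. For every rule with memory $m$:

1. If $s\le m$, then $T\le s$.
2. In all cases, $T\le(m+1)\big(e(m+1)\big)^{p/(m+1)}$.

**Proposition 6 (Lower bound with memory).** Let $\gamma\in(1,\infty]$, $m\ge1$ and $p\ge5(m+1)$. There is a regular problem with $p$ features and an $(m+1)$-sparse solution on which every rule with memory $m$ satisfies

$$T\ge\frac{m+1}{4}\,2^{p/(2m+2)} .$$

The proofs are in Appendices A.1 and A.3. The threshold $s\le m$ is therefore exact: on the problem of Proposition 6, one more iteration of memory reduces $T$ to at most $m+1$. Without a sparsity assumption, a polynomial bound on $T$ requires $m=\Omega(p/\log p)$, and $m=\Omega(p)$ suffices.

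The examples do not depend on exact ties or on the choice of inner solver.

**Proposition 7 (Stability).** For each problem built for Propositions 4 and 6, there are $\varepsilon_0>0$ and a neighborhood of $(X,y)$ with the following property. Let $0\le\varepsilon\le\varepsilon_0$, take any data in the neighborhood, and suppose that

1. $\beta^{(t)}$ is any vector supported in $\mathcal W_t$ whose scores on $\mathcal W_t$ are at most $\varepsilon$;
2. $\mathcal V_t$ is redefined as the set of features with score above $\varepsilon$.

Then the sparsity of the solution and the stated lower bounds are unchanged.

The proof is in Appendix A.5. In particular, a faster inner solver, such as Anderson accelerated coordinate descent, cannot shorten these runs at such tolerances.

**Remark 8.** Suppose the $n_{t+1}$ features of largest score are added to $\mathcal W_t$ and nothing is ever removed. Then $T\le p$, but the overshoot remains: $|\mathcal W_T|>p/18$ on the problem of Proposition 4 (Appendix A.4).

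On the positive side, rare pruning is safe and needs no knowledge of $s$. Take $\mathcal W_{t+1}=\mathcal S_t\cup\mathcal V_t$ when $t$ is a power of two, and $\mathcal W_{t+1}=\mathcal W_t\cup\mathcal V_t$ otherwise. Under the hypotheses of Proposition 5 with $s\ge1$, this gives $T<3s$ (Appendix A.1).

### 2.4 Comparison with existing work

Analyses of Lasso working set algorithms have focused on guarantees, such as progress on the duality gap (Johnson and Guestrin, 2015) or the working set sizes needed for a given accuracy (Cheng and Wong, 2025). We know of no earlier superpolynomial lower bound on their number of outer iterations. Table 1 lists the closest exponential lower bounds.

**Table 1: Related exponential lower bounds.**

| Method | Problem | One step |
|---|---|---|
| Simplex (Klee and Minty, 1972) | Linear program | Releases one variable |
| Homotopy (Mairal and Yu, 2012) | Lasso path | Adds or removes one feature |
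| Wolfe's method, minimum-norm rule (De Loera et al., 2020) | Minimum-norm point | Inserts one point |
| Policy iteration (Fearnley, 2010) | Markov decision process | Switches every improvable state |
| Strategy iteration, globally optimizing rule (Friedmann, 2011) | Parity game | Takes the best combination of improving switches |
| Proposition 6 | Lasso, convex MCP | Optimizes over the support and all violators of the last $m$ iterations |

In the first three rows, a decisive variable can be postponed because variables enter one at a time. That is impossible when every violator is released and the subproblem is solved exactly. The last two earlier results allow simultaneous changes, but they concern different problems and have no memory parameter.

We borrow three ideas. Geometrically decreasing scales go back to Klee and Minty (1972). A binary counter whose high bits are distracted by a slowly advancing lane is the architecture of Friedmann (2011) and Fearnley (2010). The fact that each non-empty set of violators meets the optimal support, which gives item 1 of Proposition 5, is the argument of Clarkson (1995).

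The new ingredient is a way to delay a variable inside a strongly convex quadratic. We split it into $m+1$ tightly coupled copies, which can only make substantial progress together. The copies take turns being violators, so one of them has always just been forgotten.

## 3 A worked example

Table 2 gives the run for $m=1$ and a counter with one bit, as derived in Appendix A.3. There are eight features. A carry $a$, a bit $b$ and a stopping variable $\sigma$ each have two copies, marked by superscripts. The features $\ell$ and $\ell'$ act as a clock.

**Table 2: The run of $\mathcal W_{t+1}=\mathcal S_t\cup\mathcal V_t$ on the one-bit problem.**

| $t$ | Support $\mathcal S_t$ | Violators $\mathcal V_t$ |
|---|---|---|
| 0 | $\emptyset$ | $\sigma^0,b^0,a^0,\ell$ |
| 1 | $a^0,\ell$ | $\sigma^1,b^1,a^1$ |
| 2 | $a^0,a^1$ | $\sigma^0,b^0,\ell'$ |
| 3 | $a^0,a^1,b^0,\ell'$ | $\sigma^1,b^1$ |
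| 4 | $b^0,b^1$ | $\sigma^0,\ell$ |
| 5 | $b^0,b^1,\sigma^0,\ell$ | $\sigma^1$ |
| 6 | $\sigma^0,\sigma^1$ | $\emptyset$ |

Any working set containing both $\sigma^0$ and $\sigma^1$ would end the run. The algorithm selects them in turn from the start. Until the last two iterations, it gives each a zero coefficient and drops it just as the other enters. Every additional bit costs four features and more than doubles the length of the run.

**Conclusion and limitations.** For the rules studied here, pruning can turn a linear number of outer iterations into an exponential one, even for a 2-sparse Lasso. The examples are ill-conditioned, and they only show this behavior at high accuracy. The latter restriction is unavoidable. Releasing a violator with score above $\varepsilon$ lowers $\Phi$ by more than $\varepsilon^2/2$ after an exact solve, which can happen at most $\|y\|^2/\varepsilon^2$ times.

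We do not cover inner solvers stopped at a loose tolerance, or scores computed from auxiliary dual points as in `blitz` and `celer`. Closing the logarithmic gap between the exponents of Propositions 5 and 6 remains open.

## A Proofs

Throughout, $q=m+1$.

### A.1 Upper bounds (Proposition 5)

*Proof.* Consider any rule for which $\mathcal W_{t+1}$ contains $\mathcal S_t$ and at least one element of $\mathcal V_t$, for $t<T$. This includes Definitions 2 and 3. Then $\beta^{(t)}$ is feasible but not optimal for the next subproblem, so $\Phi(\beta^{(t)})$ decreases strictly.

Since $\mathcal V_t\cap\mathcal W_t=\emptyset$, the vector $\beta^{(t)}$ vanishes on $\mathcal V_t$. It has no violator elsewhere, so

$$\Phi(\beta^{(t)})=\min\{\Phi(\beta):\beta_{\mathcal V_t}=0\}.$$

Hence the sets $\mathcal V_0,\dots,\mathcal V_{T-1}$ are distinct, which gives $T\le2^p$. Moreover, each of them meets the support of every minimizer of $\Phi$.

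With memory $m$, any $q$ consecutive sets $\mathcal V_t$ are pairwise disjoint. If $s\le m$ and $T>s$, the $s+1$ disjoint sets $\mathcal V_0,\dots,\mathcal V_s$ would all meet a set of size $s$. This proves item 1.

For item 2, form $\lfloor T/q\rfloor$ disjoint groups of $q$ consecutive times in $\{0,\dots,T-1\}$. Each group contains a non-empty $\mathcal V_t$ of size at most $p/q$, and these sets are distinct. Therefore

$$
\frac Tq\le\Big\lfloor\frac Tq\Big\rfloor+1\le\sum_{0\le i\le p/q}\binom pi\le q^{p/q}\Big(1+\frac1q\Big)^p\le(eq)^{p/q}.\qquad\blacksquare
$$

For the pruning schedule of Remark 8, take a power of two $t_0$ with $s\le t_0<2s$. If $T>t_0+s$, the sets $\mathcal V_{t_0},\dots,\mathcal V_{t_0+s}$ are disjoint, because $t_0+s\le2t_0$. They all meet a set of size $s$, which is impossible. Thus $T\le t_0+s<3s$.

### A.2 From circuits to regression problems

**Definition 9 (Circuit).** A circuit is a finite ordered list of *units*, where unit $j$ carries a value $x_j$. The first $N$ units are *main* and any others are *trailing*. Each unit has an *input* $I_j(x)$, an affine function of $x_1,\dots,x_{j-1}$.

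The units in some set $J$ of main units are *split*, and all others are *plain*. A split unit also has a *tilt* $z_j(x)=(z_{j,0}(x),\dots,z_{j,m}(x))$, whose entries sum to zero. The tilt is an affine function of the values of all main units, including later ones.

A plain unit owns one feature, with *drive* $I_j(x)$. A split unit owns $q$ features $(j,0),\dots,(j,m)$, called its *copies*, with drives $I_j(x)+z_{j,k}(x)$.

**Definition 10 (State).** A vector $x$ with entries in $\{0,1\}$ is a state if each unit $j$ is of one of three kinds:

- *on*: $x_j=1$ and $I_j(x)=1$;
- *armed*: $j$ is split, $x_j=0$, $I_j(x)=1$ and $z_j(x)=0$;
- *off*: $x_j=0$, $j$ is not armed, and none of its features has drive $0$.

The set $\mathcal S(x)$ consists of the features of on units and the copies $0,\dots,m-1$ of armed units. The set $\mathcal V(x)$ consists of copy $m$ of each armed unit and the features of off units that have a positive drive.

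**Lemma 11 (Realization).** For every circuit and every $\gamma\in(1,\infty]$, there are $\lambda>0$, $y$, and a square matrix $X$ with one unit-norm column per feature and $X^\top X\succ\mathrm{Id}/\gamma$, such that each state $x$ has a vector $\beta_x$ with the following properties.

1. Its support is $\mathcal S(x)$ and its set of violators is $\mathcal V(x)$. Every other feature $i$ satisfies $|X_{:i}^\top(y-X\beta_x)|<\lambda$.
2. Among violators, the scores of plain main units decrease strictly with their index. They exceed the scores of copies, which exceed the scores of trailing units.

In particular, $\beta_x$ is the unique solution of the subproblem on any $\mathcal W$ that contains $\mathcal S(x)$ and avoids $\mathcal V(x)$.

*Proof.* Let $\delta>0$ be small. Set $\eta=\delta^N$, $\omega_j=\delta^j$ for $j\le N$, and $\omega_j=\delta^{N+j}$ for $j>N$. Asymptotic notation refers to $\delta\to0$ with the circuit fixed.

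**A strongly convex quadratic.** Parametrize $\beta$ by $\beta_j=\xi_j$ for plain units, and by

$$\beta_{j,k}=\xi_j+\eta u_{j,k},\qquad\sum_{k=0}^m u_{j,k}=0,$$

for split units. This is a linear bijection between $\beta$ and $(\xi,u)$. Define

$$
\Psi(\beta)=\sum_j\omega_j\Big(\frac{\xi_j^2}2-\xi_jI_j(\xi)\Big)+\frac\eta q\sum_{j\in J}\omega_j\Big(\frac{\|u_j\|^2}2-\langle u_j,z_j(\xi)\rangle\Big).
$$

In the variables $\sqrt{\omega_j}\,\xi_j$ and $\sqrt{\eta\omega_j/q}\,u_j$, the quadratic part of $\Psi$ is half the squared norm plus cross terms. Their coefficients are $O(\sqrt{\omega_i/\omega_j})$ with $i>j$, or $O(\sqrt{\eta\omega_i/\omega_j})$ with $i,j\le N$. Both are $O(\sqrt\delta)$, so $\nabla^2\Psi\succ0$ for small $\delta$.

**Its gradient.** For a split unit, $\partial\xi_j/\partial\beta_{j,k}=1/q$ and $\partial u_j/\partial\beta_{j,k}=(e_k-\mathbf 1/q)/\eta$. Since $u_j$ and $z_j$ are orthogonal to $\mathbf 1$,

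$$
-\frac{\partial\Psi}{\partial\beta_j}=\omega_jc_j\quad(j\notin J),\qquad
-\frac{\partial\Psi}{\partial\beta_{j,k}}=\frac{\omega_j}q\,c_{j,k}\quad(j\in J),
$$

where

$$
c_j=I_j(\xi)-\xi_j+R_j,\qquad c_{j,k}=c_j+z_{j,k}(\xi)-u_{j,k},
$$

$$
R_j=\sum_{i>j}\frac{\omega_i}{\omega_j}\,\xi_i\,\partial_jI_i+\sum_{i\in J}\frac{\eta\omega_i}{q\omega_j}\langle u_i,\partial_jz_i\rangle .
$$

The last sum vanishes for $j>N$. Hence each $R_j$ is a linear form in $(\xi,u)$ with coefficients $O(\delta)$.

**The point attached to a state.** Fix a state $x$. Require that $\beta$ vanish outside $\mathcal S(x)$ and that $\nabla\Psi$ vanish on $\mathcal S(x)$. Using $\sum_kc_{j,k}=qc_j$, these conditions read:

- for an off unit, $\xi_j=0$, and $u_j=0$ if it is split;
- for an on unit, $c_j=0$, and $u_j=z_j(\xi)$ if it is split;
- for an armed unit, $\xi_j=-\eta u_{j,m}$, and $u_{j,k}=c_j+z_{j,k}(\xi)$ for $k<m$.

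This is a square linear system in $(\xi,u)$ whose coefficients are polynomials in $\delta$. At $\delta=0$, forward substitution gives $\xi=x$, and $u$ is then determined. For an armed unit, $u_{j,k}=1$ for $k<m$ and $u_{j,m}=-m$.

The system is thus nonsingular at $\delta=0$, and its solution is continuous there. As $\delta\to0$:

- the coefficients of on units tend to $1$;
- for an armed unit, $\beta_{j,k}/\eta=u_{j,k}-u_{j,m}\to q$ for $k<m$, and $c_{j,m}\to q$;
- for a feature of an off unit, $c_j$ or $c_{j,k}$ tends to its drive.

For small $\delta$, the solution $\beta$ is therefore positive on $\mathcal S(x)$. The vector $-\nabla\Psi(\beta)$ is zero on $\mathcal S(x)$, positive on $\mathcal V(x)$, and negative elsewhere.

**Normalization.** Let $\Delta$ be the diagonal part of $\nabla^2\Psi$. Its entries are $\omega_j$ for plain units and $\omega_j\big(m/(q^2\eta)+O(1)\big)$ for copies. Set

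$$
G=\Delta^{-1/2}\,\nabla^2\Psi\,\Delta^{-1/2},\qquad w=-\Delta^{-1/2}\nabla\Psi(0),\qquad\beta_x=\Delta^{1/2}\beta .
$$

Then $G\succ0$ has unit diagonal, and $w-G\beta_x=-\Delta^{-1/2}\nabla\Psi(\beta)$. A positive entry of this vector is $\Theta(\delta^{j/2})$ for a plain main unit $j$. It is $\Theta(\delta^{(N+j)/2})$ for a copy of a unit $j\le N$, and also for a trailing unit $j>N$. These entries are thus ordered as in item 2 for small $\delta$. There are finitely many states, so we can fix one $\delta$ that works for all of them.

**The regression problem.** Choose $\lambda$ larger than $\|\beta_x\|_\infty$ and $\|w-G\beta_x\|_\infty$ for every state $x$. With $\theta=1-1/\gamma\in(0,1]$, set

$$X=(\mathrm{Id}/\gamma+\theta G)^{1/2},\qquad y=X^{-1}(\lambda\mathbf 1+\theta w).$$

The columns of $X$ have unit norm, $X^\top X\succ\mathrm{Id}/\gamma$, and

$$X^\top(y-X\beta_x)=\lambda\mathbf 1-\beta_x/\gamma+\theta(w-G\beta_x).$$

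Since $g'(v)=\lambda-v/\gamma$ for $0<v<\gamma\lambda$, the scores vanish on $\mathcal S(x)$. On $\mathcal V(x)$ they equal the entries of $\theta(w-G\beta_x)$. For every other feature $i$, we have $0<X_{:i}^\top(y-X\beta_x)<\lambda$. $\blacksquare$

### A.3 Lower bound with memory (Proposition 6)

*Proof.* Let $d\ge1$, $K=2m(d+1)+2$ and $\Lambda=2mK+2$. We use the same symbol for a unit and for its value.

**The circuit.** All units are main. First come the split units, in the order

$$\sigma,\ b_d,\ a_d,\ \dots,\ b_1,\ a_1 .$$

They are followed by two *lanes* of plain units, $\ell_1,\dots,\ell_m$ and $\ell'_1,\dots,\ell'_m$. Write $A=\sum_ia_i$, and use the abbreviations $\ell_0=1-A$ and $\ell'_0=A$. The inputs are

$$
I_\sigma=1,\qquad I_{b_i}=1-\Lambda\Big(\sigma+\sum_{l>i}a_l\Big),\qquad I_{a_i}=1-\Lambda(\sigma+b_i),
$$

$$
I_{\ell_k}=2\ell_{k-1}-1-\Lambda\sigma,\qquad I_{\ell'_k}=2\ell'_{k-1}-1-\Lambda\sigma .
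$$

To define the tilts, set $\pi_k=(\ell_k+\ell'_k)-(\ell_{k+1}+\ell'_{k+1})$ for $0\le k<m$, and $\pi_m=\ell_m+\ell'_m$. Set also

$$
h_{b_i}=1-a_i,\qquad h_{a_i}=A+\sum_{l<i}(1-b_l),\qquad h_\sigma=A+\sum_{l\le d}(1-b_l).
$$

Let $\nu_k\in\mathbb R^q$ have entry $m$ in position $k$ and $-1$ elsewhere. The tilt of a split unit $j$ is

$$z_j=2h_j\,\nu_m+K\sum_{k<m}\pi_k\,\nu_k .$$

The circuit has $(2d+1)q+2m\le(2d+3)q$ features.

**The counter.** We list $2^{d+1}-1$ *configurations* of the split units, all with $\sigma=0$:

$$C_0,\ C'_0,\ C_1,\ C'_1,\ \dots,\ C_{2^d-1}.$$

In $C_v$, all $a_i$ are zero and $b_1,\dots,b_d$ are the binary digits of $v$, least significant first. For $v<2^d-1$, let $i$ be the position of the lowest zero digit of $v$. Then $C'_v$ is obtained from $C_v$ by setting $a_i=1$ and $b_1=\dots=b_{i-1}=0$. The *next unit* is $a_i$ in $C_v$, it is $b_i$ in $C'_v$, and it is $\sigma$ in the last configuration.

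Call a split unit of value $0$ *waiting* if its input is $1$, and *inhibited* if its input is at most $1-\Lambda$. We use four facts.

- **(F1)** Split units of value $1$ have input $1$, and the others are waiting or inhibited. Indeed, no carry is set in $C_v$. In $C'_v$, we have $b_i=0$ and every set bit has index above $i$.
- **(F2)** The next unit is the only waiting unit with $h_j=0$. In $C_v$, all $h_{b_l}$ equal $1$, a carry $a_l$ is waiting with $h_{a_l}=0$ exactly when $l$ is the lowest zero digit, and $h_\sigma=0$ exactly when there is no zero digit. In $C'_v$, we have $A=1$, so only $h_{b_i}$ vanishes, and $b_i$ is waiting.
- **(F3)** From one configuration to the following one, only the next unit changes from $0$ to $1$. Every unit that changes from $1$ to $0$ becomes inhibited: the low bits by $a_i$, and then $a_i$ by $b_i$.
- **(F4)** $A$ alternates between $0$ and $1$.

**The states.** Let $T^*=q(2^{d+1}-1)$. For $t=q\tau+k<T^*$ with $0\le k\le m$, call $k$ the *phase* of $t$, and define $x_t$ as follows. The split units take configuration number $\tau$, counted from $0$. The *running lane* is $\ell$ if $A=0$ and $\ell'$ if $A=1$. Its first $k$ units have value $1$, and all other lane units have value $0$. Thus $\pi_k=1$ and the other $\pi_{k'}$ vanish.

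Lane units of value $1$ have input $1$. If $k<m$, unit $k+1$ of the running lane has drive $1$. All remaining lane units have drive $-1$.

Since $0\le h_j\le d+1$, every tilt entry has absolute value at most $2mK$. All copies of an inhibited unit therefore have a negative drive. For a waiting unit, the drives are as follows.

| Case | Copy $k$ | Copy $m$, if $k\ne m$ | Other copies |
|---|---|---|---|
| $k<m$ | $1+mK-2h_j>0$ | $1-K+2mh_j<0$ | $1-K-2h_j<0$ |
| $k=m$ and $h_j\ge1$ | $1+2mh_j>0$ | not applicable | $1-2h_j<0$ |

In the remaining case, $k=m$ and $h_j=0$, the tilt is zero and the unit is armed. By (F2), this happens exactly for the next unit.

So $x_t$ is a state. The set $\mathcal V(x_t)$ consists of copy $k$ of each waiting unit and, if $k<m$, unit $k+1$ of the running lane.

Finally, let $x_{T^*}$ have $\sigma=1$ and all other values $0$. Every other input is then at most $1-\Lambda$, and the bound on the tilts still holds. Hence $x_{T^*}$ is a state, $\mathcal V(x_{T^*})$ is empty, and $\mathcal S(x_{T^*})$ consists of the $q$ copies of $\sigma$. The problem given by Lemma 11 is thus regular, and its solution is $(m+1)$-sparse.

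**The run.** We claim that, for $1\le t\le T^*$,

$$
\mathcal S(x_t)\subseteq\mathcal S(x_{t-1})\cup\bigcup_{t-m\le t'<t}\mathcal V(x_{t'}),\tag{1}
$$

$$
\mathcal V(x_t)\cap\big(\mathcal S(x_{t'})\cup\mathcal V(x_{t'})\big)=\emptyset\qquad\text{for }t-m\le t'<t,\tag{2}
$$

where negative times are ignored.

For (1), we list the features that join the support.

- At a phase $k\ge1$, unit $k$ of the running lane joins. It belongs to $\mathcal V(x_{t-1})$.
- At phase $m$, the copies $0,\dots,m-1$ of the next unit also join. They were violators at times $t-m,\dots,t-1$ respectively.
- At phase $0$, and at $t=T^*$, only copy $m$ of the previously armed unit joins. It belongs to $\mathcal V(x_{t-1})$.

For (2), we may assume $t<T^*$. Let $k$ be the phase of $t$. The times $t'$ belong to the current or the previous configuration, and their phases differ from $k$.

Consider first unit $k+1$ of the running lane. It was off with a negative drive at the earlier phases of the current configuration. By (F4), the same holds throughout the previous configuration.

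Consider next copy $k$ of a waiting unit $j$. By (F3), $j$ was neither on nor the next unit in the previous configuration. It was not armed at earlier phases of the current one either, since those phases are below $m$. So $j$ was off at each time $t'$, and only the copy indexed by the phase of $t'$ could be a violator. That is not copy $k$, which proves (2).

We have $\beta^{(0)}=0=\beta_{x_0}$. Suppose $\beta^{(t')}=\beta_{x_{t'}}$ for all $t'<t$. By Definition 3, (1) and (2), the set $\mathcal W_t$ contains $\mathcal S(x_t)$ and avoids $\mathcal V(x_t)$. Lemma 11 then gives $\beta^{(t)}=\beta_{x_t}$. Since $\sigma$ is waiting before time $T^*$, the run does not stop earlier, and

$$T=q\,(2^{d+1}-1).$$

Given $p\ge5q$, take $d=\lfloor(p/q-3)/2\rfloor\ge1$. Complete the circuit to $p$ features with plain units of constant input $-1$, which are never selected. Since $d>p/(2q)-5/2$,

$$T\ge\tfrac32\,q\,2^d\ge\tfrac q4\,2^{p/(2q)}.\qquad\blacksquare$$

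### A.4 Lower bound for the `skglm` rule (Proposition 4)

*Proof.* Take the circuit of Appendix A.3 with $m=1$ and $d=\lfloor p/24\rfloor-1\ge1$, without the completing units, and call it the *core*. Set $D=2d+2$, so that $n_0\le D$ and $12D\le p<18D$.

The core has $2D$ features. For $t<T^*$, it has at most $D$ violators: one for each of the $2d+1$ split units, and one lane unit. Its support also has size at most $D$, since it comes from at most $d$ split units that are on, one copy of an armed unit, and one lane unit.

**Additional units.** Let $P=2^rn_0$, where $r\ge0$ is the least integer with $P\ge D$. Then $P\le2D$. We add two kinds of plain units.

- $P$ *pads*, with input $1-\Lambda\sigma$. They are main units, placed after the split units and before the lanes. They will make the working set grow.
- $p-2D-P$ *fillers*, which are trailing units. Each has a type $k\in\{0,1\}$ and input $2\pi_k-1-\Lambda\sigma$. They will occupy the spare slots.

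Since $p-2D-P\ge10D-P\ge2(P+2D)$, we can give each type to at least $P+2D$ fillers.

For $t<T^*$, extend $x_t$ by giving all fillers the value $0$ and the pads arbitrary values in $\{0,1\}$. The result is a state. Its violators are those of the core, the pads of value $0$, and the fillers whose type is the phase of $t$. Let $\bar x_t$ be the extension in which all pads have value $1$.

Let $\bar x_{T^*}$ be the extension of $x_{T^*}$ by zeros. It is a state without violators. Lemma 11 therefore gives a regular problem with a 2-sparse solution.

**Growth of the working set.** At any extension of $x_0$, the pads of value $0$ have the largest scores, by item 2 of Lemma 11. A subproblem on a set of pads is solved by the extension of $x_0$ in which exactly these pads are on. By induction, $\mathcal W_i=\mathcal S_i$ is a set of $2^{i-1}n_0$ pads for $1\le i\le r+1$. Hence $\beta^{(r+1)}=\beta_{\bar x_0}$.

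**Counting.** Let $t<T^*$ and $i=r+1+t$. Suppose that the iterates from time $r+1$ to time $i$ are $\beta_{\bar x_0},\dots,\beta_{\bar x_t}$. Then

$$P\le|\mathcal S_i|\le P+D,\qquad2|\mathcal S_i|\le n_{i+1}\le2(P+D).$$

The number $n_{i+1}-|\mathcal S_i|$ of free slots thus lies between $D$ and $P+2D$.

The core violators outrank the fillers, so they are all selected. There are enough violating fillers to take every remaining slot. Hence $\mathcal W_{i+1}$ consists of $\mathcal S(\bar x_t)$, all core violators, and some fillers whose type is the phase of $t$.

By (1), this set contains $\mathcal S(\bar x_{t+1})$. By (2), it avoids the core violators of $\bar x_{t+1}$. Its fillers are not violators of $\bar x_{t+1}$, because either the phase changes or $t+1=T^*$. No pad is a violator of $\bar x_{t+1}$. So $\beta^{(i+1)}=\beta_{\bar x_{t+1}}$.

We conclude that

$$
T=r+1+2(2^{d+1}-1)\ge2^{\lfloor p/24\rfloor},\qquad|\mathcal W_T|\ge2P\ge2D>p/9.\qquad\blacksquare
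$$

Consider now the nested variant of Remark 8 on the same problem. While the working set contains only pads, the missing pads outrank all other features. A copy of $\sigma$ must eventually enter, so the final working set contains all $P>p/18$ pads.

### A.5 Stability (Proposition 7)

*Proof.* Fix a state $x$ and a set $\mathcal W$ that contains $\mathcal S(x)$ and avoids $\mathcal V(x)$. There are finitely many such pairs.

Near the original data, $\Phi$ is uniformly strongly convex, and its minimizer on $\mathcal W$ depends continuously on $(X,y)$. A vector $\beta$ supported in $\mathcal W$, with scores at most $\varepsilon$ on $\mathcal W$, is within $O(\varepsilon)$ of that minimizer. By shrinking the neighborhood and $\varepsilon_0$, we can make $\beta$ and $X^\top(y-X\beta)$ arbitrarily close to their original values at $\beta_x$.

The coefficients on $\mathcal S(x)$ then remain positive. A feature $i\notin\mathcal S(x)\cup\mathcal V(x)$ satisfies $|X_{:i}^\top(y-X\beta)|\le\lambda-\mu$ for a fixed $\mu>0$, and its coefficient is arbitrarily small. If $i\in\mathcal W$ and $\beta_i\ne0$, its score would be at least $\mu-|\beta_i|/\gamma>\varepsilon$, which is excluded. So $\beta_i=0$, and its score is $0$.

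The scores on $\mathcal V(x)$ remain above $\varepsilon_0$, and they keep the strict inequalities of item 2 of Lemma 11. Thus $\beta$ has support $\mathcal S(x)$, its features with score above $\varepsilon$ are exactly $\mathcal V(x)$, and the required ranking holds. The inductions of Appendices A.3 and A.4 use nothing else. Taking the final state, $\mathcal W=[p]$ and $\varepsilon=0$ shows that the support of the solution is unchanged as well. $\blacksquare$
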